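# Minimax Design of Stochastic Interpolants: Averaged Squared Lipschitzness Is Half the Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Vanden-Eijnden and Xu proposed choosing the interpolant of a generative flow by minimizing the averaged squared Lipschitzness (avg-Lip²) of its drift. They optimized scalar schedules and left open how much matrix-valued, nonlinear or instance-dependent interpolants can gain. We determine the minimax value of their criterion over all such interpolants. For data in the ball of radius $\sqrt d$ in $\mathbb R^d$, smoothed by Gaussian noise of variance $\sigma^2$, the value is asymptotic to $\frac d4\log(1+\sigma^{-2})$. This is half the Shannon capacity of the smoothing channel. The lower bound holds even if the interpolant, source and coupling are learned from $e^{o(d)}$ samples, and time is then reparametrized with full knowledge of the target. An explicit randomized nonlinear interpolant attains the bound without using any data. Scalar schedules lose a factor of order exactly $1+\log(1+\sigma^{-2})$.

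## 1. Introduction

### 1.1. Context

A flow-based generative model integrates an ODE whose drift is determined by an interpolation between noise and data [1, 16, 17]. The user chooses this interpolation, and the choice affects how stiff the ODE is.

Chen, Vanden-Eijnden and Xu [9] measure stiffness by avg-Lip². For Gaussian targets, they show that a well-chosen scalar schedule improves it exponentially over the linear schedule. They observe that the criterion could be minimized over all nonlinear interpolants, and name the step beyond scalar schedules as a direction for future work. We solve the minimax form of this problem for smoothed bounded data in high dimension.

### 1.2. Basics of general stochastic interpolants

Fix $\sigma>0$. Let $\mathcal P_d$ be the set of laws $\mu^*$ of
$$x_1=\theta+\sigma z',\qquad |\theta|^2\le d,\qquad z'\sim\mathsf N(0,\mathrm I)\ \text{independent of }\theta .$$
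The law of $\theta$ is otherwise arbitrary. Put
$$\Lambda=\log(1+\sigma^{-2}),\qquad \mathsf{Cap}=d\Lambda/2 .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1.1.** A *rule* is a measurable formula $I_t=\phi_t(x_1,\xi)$, $0\le t\le1$, with absolutely continuous paths in $\mathbb R^d$ and $I_1=x_1$. The noise $\xi$ is independent of $x_1$ and has arbitrary law. The drift is $b_t(y)=\mathbb E[\dot I_t\mid I_t=y]$. For every target in $\mathcal P_d$ we require that:

1. $\int_0^1\mathbb E|\dot I_t|\,dt<\infty$;
2. $I_t$ has a positive density that is $L^1$-continuous in $t\in[0,1]$;
3. the density and the drift are $C^1$ in $(t,y)$ away from finitely many times.

These conditions are qualitative and contribute no constants to our bounds. The density of $I_t$ solves the continuity equation with drift $b_t$ [1]. The criterion of [9] is
$$A_2=\int_0^1L_t^2\,dt,\qquad L_t=\big(\mathbb E\|\nabla b_t(I_t)\|^2\big)^{1/2}.$$
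Let $A_2^\star$ be its infimum over time changes $t\mapsto I_{r(t)}$, which may depend on the target. By Cauchy–Schwarz,
$$A_2\ge A_2^\star\ge\mathcal L^2,\qquad \mathcal L:=\int_0^1L_t\,dt. \tag{1.1}$$

**Definition 1.2.** An *$(n,\delta)$-design* receives $n$ independent samples of the target and a random seed. It returns a rule and a source law $\mu_0$ such that $\mathbf E\,\mathrm{TV}(\mathrm{Law}(I_0),\mu_0)\le\delta$ for every target in $\mathcal P_d$.

The law of $I_0$, the drift and $A_2$ are computed with the rule frozen and a fresh $x_1$. The outer expectation $\mathbf E$ is over the samples and the seed.

This definition allows matrix-valued schedules, non-Gaussian noise, schedules depending on $(x_1,\xi)$, neural interpolants [3] and data-dependent couplings [2]. A rule with independent endpoints has $\delta=0$.

### 1.3. This work

**Theorem 1.3.** Let $d\to\infty$ with $\sigma$ fixed, $\log n=o(d)$ and $\delta\to0$. Then
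$$\inf_{(n,\delta)\text{-designs}}\ \sup_{\mu^*\in\mathcal P_d}\mathbf E A_2=\Big(\frac12+o(1)\Big)\mathsf{Cap}=\Big(\frac14+o(1)\Big)d\log(1+\sigma^{-2}).$$
The same holds with $A_2^\star$ in place of $A_2$.

The paper is organized as follows.

- In Section 2 we prove the lower bound. The hard targets are Gaussian mixtures with random heavy-tailed weights. The main structural fact used about the rule is that its density and flux are linear in the target.
- In Section 3 we construct a rule that attains the bound. It first replaces the data point by a random codeword. Its Lipschitzness is then controlled by the derivative of a probability, which produces the constant $1/2$.
- In Section 4 we show that the minimax value over scalar schedules has order $d\Lambda(1+\Lambda)$. Richer interpolants therefore cannot improve the dependence on $d$, but they remove one logarithm of the resolution.

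### 1.4. Related work

The optimal schedules of [9] are explicit for Gaussians and for two-mode mixtures. Later work treats minimax schedules for Gaussian classes [4] and matrix-valued schedules between Gaussians [10]. Reparametrization of a fixed flow is studied in [18]. The relation between avg-Lip² and discretization error is examined in [14]. Our results concern the criterion itself and are not bounds on step counts.

The closest lower bounds concern Gaussian noising. The collapse of the posterior onto one mixture component is described in [6]. Xun and Price [20] use random codebooks of unknown size to prove a query lower bound, which is matched up to logarithms in [8]. Mixtures of codebooks of several sizes appear in [8] and in concurrent work of Wang and Zhang discussed there.

Gao and Jiao [13] construct targets whose normalized score Jacobian has norm of order $d$ for an expected time of order $1/d$. This gives avg-Lip² of order $d$ for a fixed Gaussian schedule. Our bound holds for every rule and every time change, and it has the sharp constant.

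Our choice of weights was suggested by the Poisson functional representation of Li and El Gamal [15]. Section 3 uses Shannon's random coding and standard information-density estimates [11, 19]. The scalar upper bound in Section 4 is the covariance-integral argument of [5], included for comparison.

## 2. A Lower Bound for Every Interpolant

### 2.1. From one component to the mixture

Fix a rule and targets $\mu_1,\dots,\mu_M\in\mathcal P_d$. Let $\rho^j$ and $b^j$ be their densities and drifts, with the arguments $(t,y)$ suppressed. For weights $p_j>0$ with sum $Z$, the target $\sum_jp_j\mu_j/Z$ has density $\rho/Z$ and drift $b$, where
$$\rho=\sum_jp_j\rho^j,\qquad \rho b=\sum_jp_j\rho^jb^j .$$
Define $\bar\rho^j$ and $\bar b^j$ by the same sums with the $j$th term omitted. Set
$$w_j=\frac{p_j\rho^j}{\rho},\qquad \ell_j=\log\frac{\rho^j}{\bar\rho^j},\qquad D_j=(b^j-\bar b^j)\,\nabla\ell_j^{\,T}.$$
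Since $b=(1-w_j)\bar b^j+w_jb^j$ and $w_j/(1-w_j)=p_je^{\ell_j}$, we have
$$\nabla b=(1-w_j)\nabla\bar b^j+w_j\nabla b^j+w_j(1-w_j)D_j. \tag{2.1}$$
The right side depends on $p_j$ only through $w_j$. The next lemma shows that $D_j$ controls how fast component $j$ separates from the others.

**Lemma 2.1.** Let $f$ be smooth with $f'$ compactly supported, and let $F_j(t)=\int\rho^jf(\ell_j)\,dy$. For $t_0<t_1$,
$$F_j(t_1)-F_j(t_0)\le\int_{t_0}^{t_1}\!\!\int\rho^j\,|(f'+f'')(\ell_j)|\,\|D_j\|\,dy\,dt .$$

*Proof.* Regard $G=\rho^jf(\ell_j)$ as a function of $(\rho^j,\bar\rho^j)$. Its partial derivatives $G_1=(f+f')(\ell_j)$ and $G_2=-e^{\ell_j}f'(\ell_j)$ are bounded. The two continuity equations give
$$\partial_tG+\nabla\!\cdot(G_1\rho^jb^j+G_2\bar\rho^j\bar b^j)=\rho^jb^j\!\cdot\nabla G_1+\bar\rho^j\bar b^j\!\cdot\nabla G_2=\rho^j(f'+f'')(\ell_j)\operatorname{tr}D_j .$$
As $D_j$ has rank at most one, $|\operatorname{tr}D_j|\le\|D_j\|$.

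Integrate against spatial cutoffs tending to one. The divergence term disappears because the fluxes are integrable. Finally, $F_j$ is continuous because $G$ is Lipschitz in the two densities. The inequality therefore extends across the exceptional times. ∎

### 2.2. Mixtures with heavy-tailed weights

Let $\mathsf Z_H$ be the law on $[1,e^H]$ with density $\kappa p^{-2}$, where $\kappa=(1-e^{-H})^{-1}$. Its mean is $\kappa H$ and its second moment is $e^H$. When components are drawn in proportion to such weights, their log-weights are spread evenly over $[0,H]$. The components therefore cannot all separate at once.

**Proposition 2.2.** Assume $d\le e^H$ and $M\ge H^2e^H$. Let $U\subset\{1,\dots,M\}$. Let the weights $p_j$, $j\in U$, be independent with law $\mathsf Z_H$. Let the remaining weights be fixed in $[1,e^H]$, with sum at most $M/H$.

For $t_0<t_1$ and a partition $(\Omega_j)_{j\le M}$ of $\mathbb R^d$, put
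$$e_0=\frac1{MH}\sum_{j\in U}\mathbf E\int p_j\rho_{t_0}^j\mathbf 1\{w_j(t_0,y)\ge\tfrac12\}\,dy,\qquad e_1=\frac1M\sum_j\int_{\Omega_j^c}\rho^j_{t_1}\,dy .$$
Then the mixture satisfies
$$\mathbf E\int_{t_0}^{t_1}L_t\,dt\ge(1-e_0-e_1-o(1))\sqrt{H/2}.$$
Here $\mathbf E$ averages over the weights, and the term $o(1)$ depends only on $H\to\infty$.

*Proof.* Fix $\epsilon\in(0,1)$, let $H$ be large, and put $T=H^{2/3}$. Constants in this proof depend only on $\epsilon$.

**Step 1: a test function.** Let $\nu(dw)=dw/(w^2(1-w))$ on $(0,1)$. There is $\psi\in C_c^\infty(0,1)$ with
$$\int\psi\,d\nu=\int w\psi\,d\nu=0,\qquad\int w(1-w)\psi\,d\nu=1,\qquad\int\psi^2d\nu\le2+\epsilon. \tag{2.2}$$
Indeed, an element of $L^2(\nu)$ orthogonal to all test functions obeying the first two constraints must be affine. No nonzero affine function lies in $L^2(\nu)$, so those test functions are dense. Since $\int w^2(1-w)^2d\nu=1/2$, it suffices to approximate $2w(1-w)$ and normalize.

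Choose $\eta>0$ with $\operatorname{supp}\psi\subset[\eta,1-\eta]$.

**Step 2: averaging over one weight.** Write $\mathbf E_j$ for integration over $p_j$, where $j\in U$. Using $\rho=p_j\rho^j/w_j$ and $dp_j/p_j=dw_j/(w_j(1-w_j))$, we get
$$\mathbf E_j[\rho\,\Phi(w_j)]=\kappa\rho^j\int\Phi\,d\nu, \tag{2.3}$$
where the integral is over the range of $w_j$.

Let $\chi_j$ be the indicator of $\ell_j\in[-H+2T,-2T]$. It does not depend on $p_j$. Where $\chi_j=1$, the range of $w_j$ contains $[\eta,1-\eta]$, and $w_j\ge\eta$ forces $p_j\ge e^T$. At such points (2.1)–(2.3) give
$$\kappa\rho^jD_j=\mathbf E_j[\rho\,\psi(w_j)\nabla b].$$
Define
$$\Psi=\sum_{j\in U}|\psi(w_j)|\mathbf 1\{p_j\ge e^T\},\qquad R_t=\int\rho\Psi^2dy .$$
Note that $\Psi\le\|\psi\|_\infty/\eta$. Taking norms, summing over $j$ and applying Cauchy–Schwarz yields
$$\sum_{j\in U}\mathbf E\int\rho^j\chi_j\|D_j\|\,dy\le\mathbf E\int\rho\Psi\|\nabla b\|\,dy\le\mathbf E\big[\sqrt{R_tZ}\,L_t\big]. \tag{2.4}$$

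**Step 3: the size of $R_t$.** By (2.3), the diagonal terms of $\Psi^2$ contribute at most $\kappa(2+\epsilon)M$ to $\mathbf ER_t$.

For the other terms, fix $y$, distinct $i,j\in U$, and all remaining weights. Let $S$ be the value of $\rho$ when $p_i=p_j=e^T$. Consider the event
$$B_{ij}=\{w_i,w_j\ge\eta,\ \ p_i,p_j\ge e^T\}.$$
The variables $a=p_i\rho^i$ and $a'=p_j\rho^j$ have joint density at most $\kappa^2\rho^i\rho^j/(aa')^2$. On $B_{ij}$ we have $a,a'\ge\eta S$ and $\rho\le\sqrt{aa'}/\eta$. Hence
$$\mathbf E_i\mathbf E_j[\rho\mathbf 1_{B_{ij}}]\le\frac{\kappa^2\rho^i\rho^j}{\eta}\Big(\int_{\eta S}^\infty a^{-3/2}da\Big)^2=\frac{4\kappa^2\rho^i\rho^j}{\eta^2S}.$$
On the other hand, restricting to $p_i,p_j\le e^T$ gives
$$\mathbf E_i\mathbf E_j[\rho w_iw_j]\ge\kappa^2T^2\rho^i\rho^j/S .$$
Since $\sum_{i\ne j}w_iw_j\le1$, the off-diagonal terms contribute at most $C\,\mathbf EZ/T^2=o(M)$. Thus
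$$\mathbf ER_t\le(2+\epsilon+o(1))M,\qquad \mathbf EZ=(1+o(1))MH .$$

Appendix A proves two further estimates, valid at each non-exceptional time:
$$\mathbf P\big(R_t>\mathbf ER_t+\epsilon M\ \text{ or }\ Z>\mathbf EZ+M\big)\le2e^{-cH^2}, \tag{2.5}$$
$$(\mathbf EL_t^2)^{1/2}\le e^{CH}\,\mathbf EL_t. \tag{2.6}$$
Off the event in (2.5), $R_tZ\le(2+3\epsilon)M^2H$. On that event we use $\sqrt{R_tZ}\le CMe^H$, Cauchy–Schwarz and (2.6). The result is
$$\mathbf E\big[\sqrt{R_tZ}\,L_t\big]\le M\sqrt{(2+4\epsilon)H}\;\mathbf EL_t. \tag{2.7}$$

**Step 4: the endpoints.** Choose $f$ with $f(-\infty)=0$, $0\le f'\le1$ and $|f''|\le2/T$. Take $f'$ supported in $[-H+2T,-2T]$ and equal to one on $[-H+3T,-3T]$. Lemma 2.1, (2.4) and (2.7) give
$$\sum_{j\in U}\mathbf E[F_j(t_1)-F_j(t_0)]\le(1+2/T)M\sqrt{(2+4\epsilon)H}\;\mathbf E\int_{t_0}^{t_1}L_t\,dt. \tag{2.8}$$

For $p\sim\mathsf Z_H$ we have $f(\ell)\le\min\{H,(\ell+H)_+\}\le\mathbf E[p\mathbf 1\{pe^\ell\ge1\}]$. Therefore
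$$\sum_{j\in U}\mathbf EF_j(t_0)\le MHe_0 .$$

At time $t_1$, either $f(\ell_j)\ge H-6T$ or $\rho^j<e^{-2T}\rho$. Integrating over the disjoint sets $\Omega_j$ gives
$$\sum_{j\in U}\mathbf EF_j(t_1)\ge(H-6T)\big(|U|-Me_1-e^{-2T}\mathbf EZ\big)\ge MH(1-e_1-o(1)).$$
Substitute both bounds in (2.8) and let $\epsilon\downarrow0$. ∎

### 2.3. Designs learned from data

**Theorem 2.3.** If $\delta\to0$, then every $(n,\delta)$-design with $n\ge1$ satisfies
$$\sup_{\mu^*\in\mathcal P_d}\mathbf EA_2^\star\ge\tfrac12(\mathsf{Cap}-\log n)-o(d).$$
The error term is uniform over designs.

*Proof.* Fix a small $\epsilon>0$ and put
$$M=\lceil e^{\mathsf{Cap}-\epsilon d}\rceil,\qquad H=\mathsf{Cap}-\log n-2\epsilon d .$$
We may assume $H\ge\epsilon d$, since otherwise the bound holds trivially up to $O(\epsilon d)$.

The Gaussian channel coding theorem [11, Theorem 9.1.1] provides points $\theta_1,\dots,\theta_M$ with $|\theta_j|^2\le d$ and a partition $(\Omega_j)$ such that the laws $\mu_j=\mathsf N(\theta_j,\sigma^2\mathrm I)$ satisfy $M^{-1}\sum_j\mu_j(\Omega_j^c)\to0$. Take the target to be their mixture with independent $\mathsf Z_H$ weights. In this proof $\mathbf E$ also averages over the weights.

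**The samples reveal few weights.** Generate the samples by rejection. Propose a uniform index $j$, accept it with probability $p_je^{-H}$, and on acceptance draw a point from $\mu_j$.

Let $\mathcal F$ record the seed and the first $N=\lfloor M/H^3\rfloor$ trials, including the weights of all proposed indices. Let $U$ be the set of indices not proposed in those trials. Given $\mathcal F$, the weights in $U$ are still independent with law $\mathsf Z_H$.

Let $\mathcal E\in\mathcal F$ be the event that at least $n$ of these trials were accepted and $\sum_{j\notin U}p_j\le M/H$. By Markov's inequality,
$$\mathbf P(\mathcal E^c)\le ne^H/N+\kappa/H\to0 .$$
On $\mathcal E$, the rule and $\mu_0$ are determined by $\mathcal F$. Proposition 2.2 therefore applies conditionally on $\mathcal F$, with $[t_0,t_1]=[0,1]$ and $e_1=o(1)$.

**The source does not separate the components.** Work at $t=0$, conditionally on $\mathcal F$, on the event $\mathcal E$. Primes denote quantities obtained by resampling the weights in $U$. Consider the measure
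$$\frac1{MH}\sum_{j\in U}\mathbf E\int p_j\rho^j(y)\,(\,\cdot\,)\,dy ,$$
which has total mass $1+o(1)$. It gives mass $e_0$ to the event $\{\bar\rho^j\le p_j\rho^j\}$.

Given $(j,p_j,y)$, the values $\bar\rho^j$ and $\bar\rho'^j$ are independent and identically distributed. By symmetry and Cauchy–Schwarz, the event $\{\bar\rho'^j\le\bar\rho^j\le p_j\rho^j\}$ has mass at least $e_0^2/2-o(1)$. The event $\{p_j'>p_j/2\}$ has mass $O(1/H)$. On the first event and off the second, $\rho'\le\frac34\rho$. Consequently
$$\mathbf E\|\rho-\rho'\|_{L^1}\ge MH\big(e_0^2/8-o(1)\big).$$
Also $\mathbf E|Z-MH|=o(MH)$, because $\operatorname{Var}Z\le Me^H$. Comparing both $\rho$ and $\rho'$ with $MH\mu_0$ now gives
$$e_0^2\le32\,\mathbf E[\mathrm{TV}(\mathrm{Law}(I_0),\mu_0)\mid\mathcal F]+o(1).$$
Since $\delta\to0$, it follows that $\mathbf E[e_0\mathbf 1_{\mathcal E}]\to0$.

We conclude that $\mathbf E\mathcal L\ge(1-o(1))\sqrt{H/2}$. By (1.1) and Jensen's inequality, $\mathbf EA_2^\star\ge(1-o(1))H/2$. The supremum over targets is at least this average. Let $\epsilon\downarrow0$. ∎

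## 3. An Optimal Nonlinear Interpolant

In this section and Appendix B, constants may depend on $\sigma$ and on a fixed $\epsilon\in(0,1)$. All estimates are uniform over $\mathcal P_d$, and $d$ is large. The symbol $\mathbf E$ averages over the seed as well as over $(x_1,z)$. Conditional covariances are always taken given the seed.

### 3.1. Construction

Let $h=d^{-12}$, and let $K$ be the point of $h\mathbb Z^d$ nearest to $x_1$. The seed is a family $G=(G_k)_{k\in h\mathbb Z^d}$ of independent $\mathsf N(0,\mathrm I)$ vectors. With independent noise $z\sim\mathsf N(0,\mathrm I)$, the path runs through five pieces:

| Piece | Position | Parameter |
|---|---|---|
| 1 | $\sqrt{1-e^{-2u}}\,G_K+e^{-u}z$ | $u$ from $0$ to $3\log(1/h)$ |
| 2 | $(1-v)\sqrt{1-h^6}\,G_K+vK+h^3z$ | $v$ from $0$ to $1$ |
| 3 | $K+\alpha z$ | $\log\alpha$ from $\log h^3$ to $\log\sqrt h$ |
| 4 | $K+v(x_1-K)+\sqrt h\,z$ | $v$ from $0$ to $1$ |
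| 5 | $x_1+(1-v)\sqrt h\,z$ | $v$ from $0$ to $1$ |

The path starts at $z$ and ends exactly at $x_1$. Almost surely $|G_k|$ grows at most linearly in $k$. The targets have Gaussian tails, and each marginal of the path is a Gaussian convolution. Hence Definition 1.1 holds for almost every seed.

**Theorem 3.1.** There is an allocation of time along this path, depending only on $d$ and $\sigma$, for which
$$\sup_{\mu^*\in\mathcal P_d}\mathbf EA_2\le(\tfrac12+o(1))\,\mathsf{Cap}.$$

Together with Theorem 2.3 and (1.1), this proves Theorem 1.3.

Each piece has the form $I=Y+\alpha z$, where $Y$ is a function of $x_1$ and the seed. Differentiating Bayes' formula gives
$$\nabla b(y)=\frac{\dot\alpha}{\alpha}\,\mathrm I-\frac1\alpha\operatorname{Cov}(\dot I,z\mid I=y). \tag{3.1}$$
Define the *cost* of a portion of the path as its value of $\mathbf EA_2$ when it is run in unit time, with its parameter moving at constant speed. When run in time $\Delta$, it contributes its cost divided by $\Delta$. Appendix B shows that pieces 2–5 each cost $O(\log^4d)$.

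### 3.2. Lipschitzness as the derivative of a probability

Consider piece 1, with $u$ as the time variable. Put $\alpha=e^{-u}$, $\beta=\sqrt{1-\alpha^2}$ and $y=\beta G_K+\alpha z$. Let $\pi_k=\mathbb P(K=k)$, and let $\varphi_\alpha$ be the density of $\mathsf N(0,\alpha^2\mathrm I)$. Define
$$W_k=\pi_k\frac{\varphi_\alpha(y-\beta G_k)}{\varphi_1(y)},\qquad W=\sum_kW_k,\qquad w_k=\frac{W_k}W,$$
$$g_k=\frac{G_k-\beta y}{\alpha},\qquad \bar g=\sum_kw_kg_k .$$
Then $w$ is the posterior of $K$ given $(y,G)$. After averaging over the seed, $y$ and $g_K=\alpha G_K-\beta z$ are independent standard Gaussians.

We have $\dot I=(\alpha/\beta)g_K$ and $z=\alpha y-\beta g_K$. Thus (3.1) becomes
$$\nabla b=\Sigma-\mathrm I,\qquad\Sigma=\sum_kw_k(g_k-\bar g)(g_k-\bar g)^T .$$
Let $\Gamma(u)=\mathbf Ew_K=\mathbf E\sum_kw_k^2$. This is the probability that a posterior draw equals $K$.

**Lemma 3.2.** The function $\Gamma$ is nondecreasing and absolutely continuous. For almost every $u$,
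$$\mathbf E\|\nabla b_u(y)\|^2\le(1+\epsilon)\frac d2\,\Gamma'(u)+C .$$

*Proof.* Fix the seed, and let $\rho$ be the density of $y$. Component $k$ has velocity $b^k=(\alpha/\beta)g_k$, and $\nabla w_k=(\beta/\alpha)w_k(g_k-\bar g)$. The continuity equations give
$$\frac d{du}\int\rho w_k^2=2\int\rho w_k\nabla w_k\cdot(b^k-b)=2\int\rho w_k^2|g_k-\bar g|^2 .$$
Summing these nonnegative terms and averaging over the seed yields
$$\Gamma'=2\,\mathbf E\big[w_K|g_K-\bar g|^2\big]. \tag{3.2}$$

Let $\Pi$ be the projection onto $y^\perp$, and write $\Pi g_k=r_ke_k$ with $|e_k|=1$. The law of $(y,G)$ has density $W$ with respect to independent standard Gaussians. This density is unchanged when the $G_k$ are rotated separately about the axis $y$.

Condition on $y$ and on all the numbers $|G_k|$ and $G_k\cdot y$. Then the $w_k$ and $r_k$ are fixed, while the $e_k$ are independent and uniform on the unit sphere of $y^\perp$. We have
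$$\Pi\Sigma\Pi=\sum_kw_k(1-w_k)r_k^2\,e_ke_k^T-\sum_{k\ne l}w_kw_lr_kr_l\,e_ke_l^T .$$
Its conditional mean is $\lambda\Pi$, where $0\le\lambda\le\sum_kw_k|g_k|^2/(d-1)$.

The matrices $e_ke_k^T-\Pi/(d-1)$ and $e_ke_l^T+e_le_k^T$, the latter indexed by unordered pairs, are mutually orthogonal in conditional $L^2$. Their mean squared Frobenius norms are at most $1$ and $2d/(d-1)$ respectively. The conditional mean of $\|\Pi\Sigma\Pi-\lambda\Pi\|_F^2$ is therefore at most
$$\frac d{d-1}\sum_kw_k^2r_k^2\Big[(1-w_k)^2r_k^2+\sum_{l\ne k}w_l^2r_l^2\Big].$$
The bracket is the conditional mean of $|\Pi(g_k-\bar g)|^2$. Hence
$$\mathbf E\|\Pi\Sigma\Pi-\lambda\Pi\|_F^2\le\frac d{d-1}\mathbf E\big[w_K|g_K|^2|g_K-\bar g|^2\big]\le(1+o(1))\frac d2\Gamma'+C .$$
For the last step, use (3.2) on the event $|g_K|^2\le d+d^{3/4}$. Its complement contributes at most $Cd^2e^{-c\sqrt d}$, by Hölder's inequality and Gaussian concentration.

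Since $\Sigma$ is positive semidefinite, with $\hat y=y/|y|$ we have
$$\|\Sigma-\mathrm I\|\le1+\hat y^T\Sigma\hat y+\lambda+\|\Pi\Sigma\Pi-\lambda\Pi\|_F .$$
Jensen's inequality gives $\mathbf E(\hat y^T\Sigma\hat y)^2\le\mathbf E(\hat y\cdot g_K)^4=3$ and $\mathbf E\lambda^2\le C$. Squaring the last display completes the proof. ∎

### 3.3. The critical window and the schedule

Define
$$u_-=\tfrac12\log\frac{2\pi e\sigma^2}{h^2}-3\epsilon,\qquad u_+=\tfrac12\log\frac{2\pi e(1+\sigma^2)}{h^2}+3\epsilon .$$
Both lie in the range of piece 1, and $u_+-u_-=\Lambda/2+6\epsilon$. For every target, almost all the increase of $\Gamma$ occurs in this window.

**Lemma 3.3.** We have $\Gamma(u_-)\le e^{-cd}$ and $1-\Gamma(u_+)\le e^{-cd}$.

*Proof.* We first show that, outside an exponentially unlikely event,
$$e^{-d(u_+-2\epsilon)}\le\pi_K\le e^{-d(u_-+2\epsilon)}. \tag{3.3}$$

The lattice cells violating the upper bound have total volume at most $(2\pi e\sigma^2)^{d/2}e^{-\epsilon d}$. Given $\theta$, the density of $x_1$ is at most $(2\pi e\sigma^2)^{-d/2}e^{\epsilon d/2}$ wherever $|z'|^2\ge(1-\epsilon)d$. These cells therefore have exponentially small probability.

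For the lower bound, the cell of $x_1$ lies in the ball of squared radius $e^\epsilon(1+\sigma^2)d$, except with exponentially small probability. A ball of squared radius $sd$ has volume at most $(2\pi es)^{d/2}$. Thus our ball contains at most $e^{d(u_+-5\epsilon/2)}$ cells. Those violating the lower bound have total mass at most $e^{-\epsilon d/2}$. This proves (3.3).

Next,
$$\log W_K=\log\pi_K+du+\tfrac12(|y|^2-|z|^2).$$
Outside exponentially unlikely events, it follows that $W_K\le e^{-\epsilon d}$ at $u_-$ and $W_K\ge e^{\epsilon d}$ at $u_+$.

At $u_-$, combine this with $\mathbf P(W\le e^{-\epsilon d/2})\le e^{-\epsilon d/2}$, which holds because $W$ is a likelihood ratio. At $u_+$, use
$$1-w_K\le\min\Big\{1,\ \sum_{k\ne K}W_k/W_K\Big\},\qquad \mathbf E\sum_{k\ne K}W_k\le1 .$$
The last bound holds because, given $K$, the other codewords are independent of $y$. ∎

*Proof of Theorem 3.1.* Split piece 1 at $u_-$ and $u_+$. By Lemma 3.2, a portion $[u',u'']$ costs at most
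$$(u''-u')\Big[(1+\epsilon)\frac d2\big(\Gamma(u'')-\Gamma(u')\big)+C(u''-u')\Big].$$
The middle portion costs at most $(1+\epsilon)(\Lambda/2+6\epsilon)d/2+C$. By Lemma 3.3, the two outer portions cost $O(\log^2d)$.

Give time $d^{-1/2}$ to each outer portion and to each of pieces 2–5. Together they contribute $O(\sqrt d\log^4d)$. Give the remaining time to the middle portion. Letting $\epsilon\downarrow0$ slowly with $d$, we obtain $\mathbf EA_2\le(1+o(1))d\Lambda/4$. ∎

## 4. Comparison with Scalar Schedules

Consider $I_t=\alpha_tz+\beta_tx_1$, where $\alpha,\beta$ are absolutely continuous scalar functions that never vanish together. Their boundary values are $(\alpha_0,\beta_0)=(1,0)$ and $(\alpha_1,\beta_1)=(0,1)$.

With random codewords the posterior collapses once. Under a scalar schedule, a target can force one collapse at each spatial scale.

**Proposition 4.1.** There is an absolute constant $c_0>0$ such that, for each fixed $\sigma$ and all large $d$,
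$$c_0\,d\Lambda(1+\Lambda)\le\sup_{\mu^*}\inf_{\alpha,\beta}A_2\le\inf_{\alpha,\beta}\sup_{\mu^*}A_2\le(\tfrac14+o(1))\,d\Lambda(1+\Lambda).$$

*Proof.* Put $\tau_t^2=\alpha_t^2+\sigma^2\beta_t^2$, $s_t=\beta_t^2/\tau_t^2$ and $\Sigma_s=\operatorname{Cov}(\theta\mid\sqrt s\,\theta+z)$. Conditioning on $\theta$ and differentiating Bayes' formula gives, in law,
$$\nabla b_t(I_t)=\frac{\dot\tau_t}{\tau_t}\,\mathrm I+\frac{\dot s_t}2\,\Sigma_{s_t}. \tag{4.1}$$

**Upper bound.** Take the reference schedule defined by $\tau_t=\sigma^t$ and $1+s_t=e^{\Lambda t}$. The function $m(s)=\mathbb E\operatorname{tr}\Sigma_s$ satisfies the standard identity $m'=-\mathbb E\|\Sigma_s\|_F^2$; see [5]. Linear estimation gives $m(s)\le d/(1+s)$. Integrating by parts,
$$\frac14\int_0^1\dot s_t^2\,\mathbb E\|\Sigma_{s_t}\|_F^2\,dt=\frac\Lambda4\int_0^{\sigma^{-2}}(1+s)(-m')\,ds\le\frac d4\Lambda(1+\Lambda).$$
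The first term of (4.1) has norm $|\log\sigma|$, so the upper bound follows.

**Reduction to the reference schedule.** The least eigenvalue of $\Sigma_s$ is at most $1$, since $\operatorname{tr}\Sigma_s\le d$. The matrix (4.1) therefore has norm at least $\frac14|\dot s_t|(\|\Sigma_{s_t}\|-1)_+$. Every scalar schedule then satisfies
$$\mathcal L\ge\frac14\int_0^{\sigma^{-2}}\big[(\mathbb E\|\Sigma_s\|^2)^{1/2}-1\big]ds\ge\tfrac12\mathcal L^{\rm ref}-O_\sigma(1).$$
It suffices to find a target for which $\mathcal L^{\rm ref}$ is large. If $\sigma>10^{-4}$, then $\Lambda$ is bounded, and the proof of Theorem 2.3 supplies such a target.

**A multiscale target.** Suppose $\sigma\le10^{-4}$. Let $k=\lfloor\log_{100}(1/\sigma)\rfloor-1$, which is at least an absolute constant times $\Lambda$. Greedy packing gives $M=\lceil e^{d/10}\rceil$ words $v_j\in\{0,1\}^d$ at pairwise Hamming distance at least $d/4$. Put $H=d/20$ and
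$$\theta=\sum_{l=1}^k100^{-l}v_{J_l}.$$
Each layer has its own independent $\mathsf Z_H$ weights. Given the weights, the $J_l$ are drawn independently in proportion to them. Define $t_l$ by $s_{t_l}=100^{2l+1}$ for $0\le l\le k$.

Condition on the weights of all layers except $l$. Apply Proposition 2.2 on $[t_{l-1},t_l]$, with $\mu_j=\mathrm{Law}(x_1\mid J_l=j)$.

At time $t_l$ the state is equivalent to $100^l\theta+z/10$. Rounding a coordinate and reducing modulo $100$ recovers the corresponding bit of $v_{J_l}$ unless $|z_i|>4$. Minimum-distance decoding therefore gives $e_1=o(1)$.

At time $t_{l-1}$, any two component laws have KL divergence at most $d/200$. By convexity, the same bound holds between $\rho^j$ and $q=M^{-1}\sum_i\rho^i$. Thus
$$\int\rho^j\log_+(\rho^j/q)\le d/200+1 .$$
The event $w_j\ge1/2$ forces $\log(\rho^j/q)\ge d/20-1$. Markov's inequality gives $e_0\le0.1+o(1)$.

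Summing over the layers, $\mathbf E\mathcal L^{\rm ref}\ge k(0.9-o(1))\sqrt{d/40}$. Some choice of weights attains at least this mean, which proves the lower bound. ∎

**Remark 4.2.** As $\sigma\to\infty$, the factor $1+\Lambda$ tends to one, so scalar schedules become optimal even in the leading constant. As $\sigma\to0$, the nonlinear rule improves their worst case by an unbounded factor.

## 5. Conclusions

For smoothed bounded data in high dimension, the minimax averaged squared Lipschitzness is half the capacity of the smoothing channel. No noise law, coupling or nonlinearity learned from subexponentially many samples removes its linear dependence on the dimension. Relative to scalar schedules, the gain available in the worst case has order $1+\log(1+\sigma^{-2})$.

The theorem concerns the exact drift and the expected worst case, and particular targets can be much easier. It makes no claim about rules built from an exact description of the target, apart from time changes. The optimal rule uses a random table with exponentially many relevant entries, and its drift may be hard to learn. Whether an efficiently computable rule with a learnable drift can attain the same value remains open.

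## Appendix A. Technical Details for the Lower Bound

### A.1. Proof of (2.5)

Freeze the indicators in $\Psi$, and regard $\rho\Psi^2$ as a function of the numbers $a_j=p_j\rho^j$. We have $\sum_i|\partial w_i/\partial a_j|\le2/\rho$, and $\Psi$ is bounded. Hence $\rho\Psi^2$ is $C$-Lipschitz in each $a_j$. At $a_j=0$ it does not depend on the $j$th indicator. So $R_t$ differs by at most $Cp_j$ from a function of the other weights.

The Doob martingale of $R_t$ therefore has increments bounded by $Ce^H$. Each conditional variance is at most $C\,\mathbf Ep_j^2=Ce^H$. The same bounds hold for $Z$.

Freedman's inequality [12] says that a martingale with increments bounded by $a$ and total conditional variance at most $v$ exceeds its mean by $x$ with probability at most $\exp(-x^2/(2v+2ax))$. Each event in (2.5) thus has probability at most $\exp(-cMe^{-H})\le e^{-cH^2}$. ∎

### A.2. Proof of (2.6)

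We first show that every real polynomial $q$ of degree at most two in the random weights satisfies
$$\|q\|_{L^4}\le e^{CH}\|q\|_{L^2}. \tag{A.1}$$
The density of $\mathsf Z_H$ is at least $1/4$ on $[1,2]$. So any quadratic $f$ in one weight has coefficients bounded by $C\|f\|_{L^2}$, and $\|f\|_{L^4}\le Ce^{2H}\|f\|_{L^2}$.

With $\tilde p_j=p_j-\mathbf Ep_j$, decompose $q$ orthogonally as
$$q=\mathbf Eq+\sum_jf_j(p_j)+\sum_j\tilde p_j\sum_{i<j}a_{ij}\tilde p_i ,$$
where each $f_j$ is a centered quadratic. For martingale differences $X_j$, Burkholder's inequality [7] and Minkowski's inequality give
$$\Big\|\sum_jX_j\Big\|_{L^4}^2\le C\sum_j\|X_j\|_{L^4}^2 .$$
Apply this once to the single sum and twice to the double sum. This proves (A.1).

Now let $J=\rho b$. The matrix $Q=\rho^2\nabla b=\rho\nabla J-J\nabla\rho^T$ is quadratic in the weights. Define
$$X=\frac1M\int\Big(\sum_j\rho^j\Big)^{-3}\|Q\|_F^2\,dy .$$
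Since $1\le p_j\le e^H$ and $d\le e^H$, we have $e^{-5H}X\le L_t^2\le X$.

Restrict the integral defining $X$ to a ball, so that $X$ is bounded. Minkowski's inequality and (A.1) give $\mathbf EX^2\le e^{CH}(\mathbf EX)^2$. Hölder's inequality gives $\mathbf EX\le(\mathbf E\sqrt X)^{2/3}(\mathbf EX^2)^{1/3}$. Together these imply
$$(\mathbf EX)^{1/2}\le e^{CH}\,\mathbf E\sqrt X .$$
Monotone convergence removes the restriction to a ball, and (2.6) follows. ∎

## Appendix B. Costs of the Connecting Pieces

**Piece 2.** Here $\alpha=h^3$ is constant. Let $K'$ be a conditionally independent posterior draw of $K$. Given the position and the seed, both $\dot I$ and $z$ are functions of $K$. Writing primes for their values at $K'$, formula (3.1) and Hölder's inequality give
$$\mathbf E\|\nabla b\|^2\le\alpha^{-2}\,\mathbf E\big[|\dot I-\dot I'|^2|z-z'|^2\mathbf 1\{K\ne K'\}\big]\le d^C\,\mathbf P(K\ne K')^{1/2}.$$
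Let $Y_k$ be the center of component $k$. Bounding each pairwise overlap by the integral of the geometric mean of the two densities gives
$$\mathbf P(K\ne K')\le\sum_{k\ne l}\sqrt{\pi_k\pi_l}\;\mathbf Ee^{-|Y_k-Y_l|^2/(8\alpha^2)} .$$
We have $Y_k-Y_l\sim\mathsf N(v(k-l),s\mathrm I)$ with $s=2(1-v)^2(1-h^6)$. The last expectation therefore equals
$$\Big(1+\frac s{4\alpha^2}\Big)^{-d/2}\exp\Big(-\frac{v^2|k-l|^2}{8\alpha^2+2s}\Big).$$
If $s\ge\alpha$, this is at most $(4h^3)^{d/2}$. If $s<\alpha$, then $v\ge1/2$, and it is at most $e^{-1/(40h)}\le(4h^3)^{d/2}$.

With $\lambda=1/(12\sigma^2)$, Cauchy–Schwarz gives
$$\Big(\sum_k\sqrt{\pi_k}\Big)^2\le\mathbb Ee^{\lambda|K|^2}\sum_ke^{-\lambda|k|^2}\le(C/h)^d .$$
Hence $\mathbf P(K\ne K')\le(C\sqrt h)^d$, and the cost is $o(1)$.

**Piece 3.** Here $y=K+\alpha z$ with $\alpha\le\sqrt h$, and $\log\alpha$ moves at speed $O(\log d)$. By (3.1), it suffices to show that $\|\operatorname{Cov}(z\mid y)\|$ is $O(\log d)$ in $L^2$. Write
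$$\operatorname{Cov}(z\mid y)=\mathbb E[\operatorname{Cov}(z\mid y,\theta)\mid y]+\operatorname{Cov}(\mathbb E[z\mid y,\theta]\mid y).$$
Given $\theta$, the coordinates are independent. The first matrix is therefore diagonal, with norm at most $\mathbb E[\max_iz_i^2\mid y]$. This is $O(\log d)$ in $L^2$.

For the second matrix, work in one coordinate and let $[x]$ denote rounding to $h\mathbb Z$. Put $a(x,y)=\varphi_\alpha(y-[x])$. Let $\tilde z$ be $(y-[x])/\alpha$ clipped to $[-d,d]$, and define
$$m(y)=\frac{\int\tilde z\,a(x,y)\,dx}{\int a(x,y)\,dx}.$$
Given $\theta$, the pair $(x,y)$ has density $\varphi_\sigma(x-\theta)a(x,y)$. Also $\int(\tilde z-m(y))\varphi_\sigma(y-\theta)a(x,y)\,dx=0$. Subtracting, we find for each $\theta$ that
$$\mathbb E\big[\,|\mathbb E[\tilde z\mid y,\theta]-m(y)|\ \big|\ \theta\big]\le2d\iint|\varphi_\sigma(x-\theta)-\varphi_\sigma(y-\theta)|\,a(x,y)\,dx\,dy .$$
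Since $|x-y|\le h+\alpha|z|$, the right side is at most $4d\,\|\varphi_\sigma'\|_{L^1}\mathbb E(h+\alpha|z|)\le Cd\sqrt h$.

The difference on the left is bounded by $2d$. Hence $\zeta_i=\mathbb E[z_i\mid y,\theta]-m(y_i)$ satisfies
$$\mathbb E\zeta_i^4\le Cd^4\sqrt h+Ce^{-d^2/4}\le Cd^{-2}.$$
The second matrix has norm at most $\mathbb E[\sum_i\zeta_i^2\mid y]$, which is $O(1)$ in $L^2$. The cost of this piece is $O(\log^4d)$.

**Piece 4.** Here $\alpha=\sqrt h$ and $|\dot I|\le h\sqrt d$. By (3.1) and Cauchy–Schwarz, the cost is at most $hd^2$.

**Piece 5.** Let $\rho$ be the density of $x_1+\alpha z$, and put $\tau^2=\sigma^2+\alpha^2$. Then
$$\nabla b=-\alpha\dot\alpha\,\nabla^2\log\rho,\qquad\nabla^2\log\rho=\tau^{-4}\operatorname{Cov}(\theta\mid y)-\tau^{-2}\,\mathrm I .$$
Since $|\alpha\dot\alpha|\le h$ and $|\theta|^2\le d$, the cost is at most $Ch^2d^2$. ∎
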